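# The vertices of the 2-star relaxation for disjoint demands

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the 2-path network design problem, each demand pair must be joined by a path with at most two edges. We consider its 2-star relaxation when the supply graph is complete and the demands form a matching. Dahl and Johannessen described the vertices of this polytope and concluded that their coordinates lie in $\{0,\frac14,\frac12,1\}$. We give a short proof based on a change of variables and one count. The description is proved in both directions for minimal feasible points, and the statement about coordinates is proved for all vertices. Minimality is absent from the original statement, but we show that both directions fail without it. We also determine the nonminimal vertices.

**Keywords:** network design, hop constraints, linear relaxation, fractional matching.

## 1 Introduction

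A common way of limiting delay in a network is to bound the number of edges on each route. Let $G=(V,E)$ be a complete graph, the *supply graph*, and let $D$ be a set of node pairs, the *demands*. By a *2-path* for a demand $d=[s,t]$ we mean the edge set of an $st$-path of length at most two. The *2-path network design problem* asks for a cheapest edge set that contains a 2-path for every demand. This paper concerns a linear relaxation of that problem.

The set $\mathcal P_d$ of 2-paths for $d$ consists of pairwise disjoint edge sets. Choosing one edge from each of them gives a *2-star* for $d$. The *2-star relaxation* is the polytope

$$LP_{2s}=\{\mathbf x\in[0,1]^E:\ \mathbf x(T)\ge 1\text{ for every 2-star }T\text{ of every demand}\}.$$

Dahl & Johannessen (2000) studied its vertices when $D$ is a matching, and we use their terminology. For distinct demands $d_i=[s_i,t_i]$ and $d_j=[s_j,t_j]$, let $E_{i,j}$ be the set of four edges between $\{s_i,t_i\}$ and $\{s_j,t_j\}$. A *connection* for $d_i$ and $d_j$ is a subset of $E_{i,j}$ with three or four edges. An *odd cycle-connection* is obtained by arranging an odd number (at least three) of distinct demands cyclically and taking the union of one connection for each consecutive pair.

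An edge $e$ is *fractional* if $0<x_e<1$, and $G^f(\mathbf x)$ is the graph formed by the fractional edges. We call $\mathbf x\in LP_{2s}$ *minimal* if no other $\mathbf x'\in LP_{2s}$ satisfies $\mathbf x'\le\mathbf x$.

**Theorem 1.1** *Let $G$ be complete and let $D$ be a matching. A minimal point $\mathbf x\in LP_{2s}$ is a vertex if and only if each component of $G^f(\mathbf x)$ has one of the following forms:*

*(i) a connection with four edges, each of value $1/2$;*

*(ii) an odd cycle-connection, with value $1/2$ on its three-edge connections and value $1/4$ on its four-edge connections.*

*Moreover, every vertex of $LP_{2s}$, minimal or not, lies in $\{0,\frac14,\frac12,1\}^E$.*

This is Theorem 4.1 of Dahl & Johannessen (2000), except that the word "minimal" does not appear there. Without it, both implications are false, as two examples on four nodes show (section 4). Minimality is the natural hypothesis: the minimal vertices are exactly the vertices of the relaxation without the bounds $x_e\le1$. No vertex is left undescribed, since our Theorem 4.1 gives the correct criterion for all points of $LP_{2s}$. These comments refer to the report of 2000. We have not been able to consult the journal version, Dahl & Johannessen (2004).

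The only earlier proof known to us is the one in the report. It lifts $\mathbf x$ to a path flow and defines an auxiliary graph on the demands. Separate perturbations then exclude even cycles, pairs of odd cycles in one component, pendant paths, trees with more than one edge, and "free" nodes. Further perturbations determine the values, and the proof of the converse is omitted. For related polyhedra with several edge-disjoint paths, see Dahl, Huygens, Mahjoub & Pesneau (2006) for one demand and Huygens, Labbé, Mahjoub & Pesneau (2007) for many.

From Dahl and Johannessen we retain the graph on the demands and the alternation along an even cycle. The simplification comes from taking weights of level sets of $\mathbf x$ as the unknowns. The tight constraints then become the degree equations of a fractional matching, and one count gives the structure and the values together. Both tools are classical. The level set decomposition is the one behind the extension of set functions in Lovász (1983). The count is the usual argument for the half-integrality of fractional matchings, a result of Balinski (1965); see also Schrijver (2003). We use none of these results in the proofs, only basic facts about vertices of polyhedra.

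We write $\mathbf x(T)=\sum_{e\in T}x_e$. From now on $G$ is complete, $D$ is a matching, and "2-path" means a 2-path for some demand.

Section 2 collects elementary properties of the relaxation. Theorem 1.1 is proved in section 3, and the nonminimal vertices are treated in section 4.

## 2 The 2-star relaxation

Given $\mathbf x$, the *capacity* of a 2-path $P$ is $\min_{e\in P}x_e$, and an edge attaining this minimum is a *bottleneck* of $P$. The least value of $\mathbf x(T)$ over the 2-stars $T$ for $d$ is

$$f_d(\mathbf x):=\sum_{P\in\mathcal P_d}\ \min_{e\in P}x_e .$$

Thus $\mathbf x\in[0,1]^E$ is feasible if and only if $f_d(\mathbf x)\ge1$ for all $d\in D$. For a feasible $\mathbf x$, we call a demand $d$ *tight* if $f_d(\mathbf x)=1$, and a 2-star $T$ *tight* if $\mathbf x(T)=1$. The tight 2-stars are obtained by choosing a bottleneck from each 2-path of a tight demand.

A positive coordinate can be decreased unless its edge lies in a tight 2-star. Therefore:

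> (M) $\mathbf x$ is minimal if and only if every edge with $x_e>0$ is a bottleneck of a 2-path for a tight demand.

Since $D$ is a matching, $E$ is partitioned into the following *blocks*:

- the sets $E_{i,j}$;
- the 2-paths that lie in no $E_{i,j}$;
- the single edges that lie in no 2-path.

Every 2-path lies within one block. We say that a subset $L$ of a block *serves* $d$ if it contains a 2-path for $d$. Put $m(L)=2$ if $|L|=4$, and $m(L)=1$ otherwise.

**Lemma 2.1** *A subset $L$ of a block serves at most two demands, and it contains exactly $m(L)$ 2-paths for each demand it serves. It serves two demands if and only if it is a connection.*

**Proof.** A block that is not of the form $E_{i,j}$ contains at most one 2-path. The block $E_{i,j}$ is a 4-cycle. Its 2-paths are its four pairs of adjacent edges, and they belong alternately to $d_i$ and $d_j$. So four edges contain two 2-paths for each of these demands, three edges contain one for each, and fewer edges contain at most one in all. $\square$

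## 3 The vertices of the relaxation

In this section we prove Theorem 1.1. We first name the structure that occurs in both directions of the proof.

Let $\mathcal C$ be a (possibly empty) family of connections for distinct pairs of demands. Regard each member as an edge joining its two demands, and let $\Gamma$ be the graph formed by these edges. We call $\mathcal C$ a *pattern* if each component of $\Gamma$ is either an odd cycle or a single edge whose connection has four edges. For $F\in\mathcal C$, put $\theta_F=1/4$ if $|F|=4$ and $F$ lies on a cycle, and $\theta_F=1/2$ otherwise. Then

$$\sum_{F\in\mathcal C:\ F\text{ serves }d}m(F)\,\theta_F=1\qquad\text{for every demand }d\text{ in }\Gamma. \tag{1}$$

A point $\mathbf x\in LP_{2s}$ *fits* the pattern if

(a) every fractional edge lies in a member of $\mathcal C$;

(b) $x_e\in\{\theta_F,1\}$ whenever $e\in F\in\mathcal C$;

(c) every demand in $\Gamma$ is tight.

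Call a 2-path *inner* if it lies in a member of $\mathcal C$. By (b) and (1), the inner 2-paths of a demand in $\Gamma$ have total capacity at least 1. Together with (c), this gives the following.

> (C) If $\mathbf x$ fits $\mathcal C$, then an inner 2-path in $F$ has capacity $\theta_F$, and every noninner 2-path for a demand in $\Gamma$ has capacity 0.

### 3.1 A counting argument

**Proposition 3.1** *Every vertex of $LP_{2s}$ fits a pattern.*

**Proof.** Let $\mathbf x$ be a vertex. For each block $B$, let $\alpha_1<\dots<\alpha_r$ be the values of its fractional edges, if any, and put $\alpha_0=0$. For $h=1,\dots,r$, call $L=\{e\in B:x_e\ge\alpha_h\}$ a *layer*, and give it the *weight* $w_L=m(L)(\alpha_h-\alpha_{h-1})>0$. Then

$$x_e=\sum_{L\ni e}w_L/m(L)\qquad\text{for every fractional edge }e. \tag{2}$$

Call a demand *active* if it is tight and has no 2-path of capacity 1. Any other demand remains satisfied under small changes of the fractional coordinates. A 2-path $P$ of an active demand has capacity $\sum_{L\supseteq P}w_L/m(L)$. By Lemma 2.1, the equations $f_d(\mathbf x)=1$ therefore read

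$$\sum_{L\text{ serves }d}w_L=1\qquad\text{for every active demand }d. \tag{3}$$

*Claim: $\mathbf w$ is the only solution of the linear system (3).*

To see this, change $\mathbf w$ slightly, recompute the fractional coordinates from (2), and keep the other coordinates. The new point has the same layers, with the new weights. It is therefore feasible as long as (3) holds. It also depends affinely and injectively on the weights. A line of solutions of (3) would thus make $\mathbf x$ the midpoint of two other feasible points. This proves the claim.

In particular, every layer occurs in (3), so $w_L\le1$.

*Layers of weight 1.* Such a layer $L$ is the only one in each equation where it occurs. Since $\alpha_h-\alpha_{h-1}<1$, we have $m(L)=2$, so $L=E_{i,j}$ for some $i,j$. Both $d_i$ and $d_j$ are active. Indeed, if only $d_i$ were active, we could add $\epsilon$ to the fractional edges of one of its two 2-paths in $L$ and subtract $\epsilon$ from those of the other. This would give a new feasible point for all small $\epsilon\ne0$ of either sign.

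*Layers of weight less than 1.* Remove the layers of weight 1 and their equations from (3). Suppose that $p$ layers and $q$ equations remain, with $N$ occurrences of layers in equations. Each remaining equation contains at least two layers, and each layer occurs in at most two equations. The claim gives $p\le q$. Hence

$$2q\le N\le 2p\le 2q ,$$

and equality holds throughout. So each remaining layer is a connection for two remaining active demands, and each of these demands is served by exactly two layers. These layers therefore form disjoint cycles on the demands. No cycle is even (this includes length two), since alternately raising and lowering its weights would preserve (3). Finally, giving all these layers weight $1/2$ solves the remaining equations, so by the claim these are their weights.

Thus the layers form a pattern whose demands are all active, and $w_L/m(L)=\theta_L$ for every layer. Each block contains at most one layer, so (2) shows that $\mathbf x$ fits this pattern. $\square$

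### 3.2 The converse

Call $\mathbf y\in\mathbb R^E$ a *direction* at $\mathbf x$ if it vanishes outside the fractional edges and satisfies $\mathbf y(T)=0$ for every tight 2-star $T$. A feasible point is a vertex if and only if its only direction is $\mathbf 0$.

**Proposition 3.2** *Suppose that $\mathbf x$ fits a pattern $\mathcal C$, and that the fractional edges of each $F\in\mathcal C$ form a connected graph. Then $\mathbf x$ is a vertex.*

**Proof.** By (C), a tight 2-star for a demand in $\Gamma$ consists of one freely chosen fractional edge from each of its inner 2-paths, together with edges of value 0.

Let $\mathbf y$ be a direction. Two adjacent fractional edges of $F$ form an inner 2-path. Exchanging one for the other in a tight 2-star shows that they have the same $\mathbf y$-value. So $\mathbf y$ takes a single value $\eta_F$ on the fractional edges of $F$, and

$$\sum_{F\in\mathcal C:\ F\text{ serves }d}m(F)\,\eta_F=0\qquad\text{for every demand }d\text{ in }\Gamma.$$

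If $F$ alone is a component of $\Gamma$, this gives $\eta_F=0$. Around an odd cycle the numbers $m(F)\eta_F$ are successive negatives of one another, so they vanish too. By (a), $\mathbf y=\mathbf 0$. $\square$

### 3.3 Minimal points

**Proof of Theorem 1.1.** The last assertion follows from Proposition 3.1.

Let $\mathbf x$ be a minimal vertex, and let $\mathcal C$ be a pattern that it fits. If an edge of some $F\in\mathcal C$ had value 1, then by (M) one of the two demands of $F$ would have a 2-path of capacity 1. This contradicts (C), so $\mathbf x$ equals $\theta_F$ on all of $F$. A connection is a connected graph on the four endnodes of its demands. Hence the components of $G^f(\mathbf x)$ correspond to those of $\Gamma$, and they have the forms (i) and (ii).

Conversely, let $\mathbf x$ be minimal, with components of the forms (i) and (ii). Their connections form a pattern satisfying (a) and (b). By Proposition 3.2, it suffices to verify (c).

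Suppose that a demand $d_i$ in $\Gamma$ is not tight. By (1), it has a noninner 2-path $P$ of positive capacity. A 2-path with only fractional edges is inner, so some edge of $P$ has value 1. By (M), every edge of $P$ is a bottleneck for a tight demand, which cannot be $d_i$. Thus $P=\{e,e'\}\subseteq E_{i,j}$ for a tight demand $d_j$, and $e,e'$ are bottlenecks of the two different 2-paths for $d_j$ in this block. Then

$$1=f_{d_j}(\mathbf x)\ge x_e+x_{e'}>1,$$

a contradiction. $\square$

## 4 Nonminimal vertices

We now show that minimality is needed in Theorem 1.1, and then describe all the vertices. In both examples $G=K_4$, with disjoint demands $d_1=[s_1,t_1]$ and $d_2=[s_2,t_2]$.

**Example 1.** Let $\mathbf x$ be 1 on $[s_1,t_1]$ and $[s_2,t_2]$, and $1/2$ on $E_{1,2}$. Then $G^f(\mathbf x)$ has the form (i). But $\mathbf x$ is not a vertex, since the values on $E_{1,2}$ can be varied freely.

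**Example 2.** Let $\mathbf x$ be 0 on $[s_1,t_1]$ and $[s_2,t_2]$, 1 on $[s_1,s_2]$, and $1/2$ on the other three edges. Both demands are tight. Any two of the three fractional edges, together with a suitable edge of value 0, form a tight 2-star. These three equations determine the three values, so $\mathbf x$ is a vertex. But $G^f(\mathbf x)$ is a path with three edges, which has neither of the forms (i) and (ii).

**Theorem 4.1** *Let $G$ be complete and let $D$ be a matching. A point $\mathbf x\in LP_{2s}$ is a vertex if and only if it fits a pattern in which the fractional edges of each connection form a connected graph.*

**Proof.** By Propositions 3.1 and 3.2, it remains to find a nonzero direction when $\mathbf x$ fits a pattern and the fractional edges of one of its connections $F$ are disconnected. In that case they are two disjoint edges $e$ and $e'$.

Let $K$ be the component of $\Gamma$ containing $F$. For each connection in $K$, split its fractional edges into connected components, and call these *pieces*. By (C), each connection has at least one piece. Let $\mathbf y$ be constant on each piece and zero elsewhere.

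The 2-stars of demands outside $K$ avoid the pieces. For a demand in $K$, the sum $\mathbf y(T)$ is the same for all its tight 2-stars, because the fractional edges of an inner 2-path lie in one piece. So $\mathbf y$ is a direction as soon as it satisfies one homogeneous equation for each demand in $K$.

If $K$ is a cycle, there are more pieces than equations. If $K$ is a single edge, both equations read $y_e+y_{e'}=0$. In either case there is a nonzero solution. $\square$

By (C), the connectedness condition has an explicit form: a four-edge connection has at most one edge of value 1, and the middle edge of a three-edge connection is fractional.

**Remark.** Let $Q$ be the polyhedron obtained from $LP_{2s}$ by dropping the bounds $x_e\le1$. At a vertex of $Q$, every edge of positive value lies in a tight 2-star. Such a vertex therefore lies in $LP_{2s}$ and is a minimal vertex there.

Conversely, let $\mathbf x$ be a minimal vertex of $LP_{2s}$. An edge with $x_e=1$ lies in a tight 2-star whose other edges have value 0. The equation $x_e=1$ thus follows from constraints of $Q$ that are tight at $\mathbf x$, and $\mathbf x$ is a vertex of $Q$. So the minimal vertices described in Theorem 1.1 are exactly the vertices of $Q$.

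## 5 Final remarks

For disjoint demands, the weights of the layers turn the tight 2-star constraints into the degree equations (3). This also explains the value $1/4$: it is the value $1/2$ of a fractional matching on an odd cycle, divided between the two 2-paths that a four-edge connection provides for each of its demands. The argument depends on the partition into blocks that serve at most two demands. Such a partition need not exist when demands share endnodes, and we make no claim about that case.
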